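\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\F}{\bar F}

\title{Multiplicative noise and the exact order of heavy tails\\ in stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative noise gives the stationary law of a stochastic optimizer heavy tails. For general Lipschitz updates, Hodgkinson and Mahoney placed the tail between two power laws, whose exponents usually differ. We determine the tail without assuming that the update has a limiting form at infinity. Under stability, expansion and irreducibility conditions, the tail is of order $1/V(t)$ if and only if the optimizer conserves the mean of $V(\|w\|)$, up to constants, outside a ball. Two exponents computed from finitely many steps of the optimizer then equal the Matuszewska indices of the tail. As bounds, these exponents are valid without continuity, Lipschitz contraction or irreducibility. Under the hypotheses of Hodgkinson and Mahoney and one more moment, we also characterize all tails that can occur, up to constants. The exact results apply to SGD, with or without momentum and with any batch size, on a class of non-convex regression losses.
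\end{abstract}

\section{Introduction}

With a constant step size, an optimizer such as stochastic gradient descent (SGD) typically settles into a stationary law rather than at a point. The tail $\F(t)=\PP(\|W_\infty\|>t)$ of this law measures how often the iterates travel far. It can decay polynomially even when the data are light-tailed, because gradient noise grows with the distance from the minimizer \cite{HM,GSZ}.

This effect has been studied in two ways. The \emph{renewal approach} assumes that the update is linear, or becomes homogeneous at infinity, and obtains $\F(t)\sim Ct^{-\alpha}$ \cite{Kesten,Goldie}. For an optimizer, this asks the curvature of the loss to converge along rays. The \emph{comparison approach} makes no such assumption. It traps the norm of the update between two random scalar multiples $k\|w\|$ and $K\|w\|$, up to additive terms \cite{Alsmeyer,HM}. If $\E k^\alpha=\E K^\beta=1$, the main theorem of Hodgkinson and Mahoney \cite[Theorem 1]{HM} gives a power-law lower bound with an unspecified exponent, together with
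\begin{equation}\label{eq:HM}
\limsup_{t\to\infty}t^{\alpha+\epsilon}\F(t)>0,\qquad \limsup_{t\to\infty}t^{\beta-\epsilon}\F(t)<\infty .
\end{equation}
This does not say where the tail of a given optimizer lies between the two bounds, or which intermediate tails are possible. It also requires all directions to be expanded at once, which cannot happen with momentum, or in regression with a batch smaller than the dimension.

\paragraph{Main Contributions.}
We address these three points without assuming a limit at infinity. In \S\ref{sec:Model} we define two exponents $\alpha_*$ and $\beta_*$ that depend only on finitely many steps from distant starting points. In \S\ref{sec:Iso} a solvable case shows that the tail need not have a single exponent. The main results are in \S\ref{sec:General} and are summarized in Table~\ref{tab:Results}. Theorem~\ref{thm:Bounds} improves \eqref{eq:HM} under weaker hypotheses. Theorem~\ref{thm:Exact} identifies the tail up to constants and shows that $\alpha_*,\beta_*$ are exact for each sufficiently irreducible optimizer. Theorem~\ref{thm:All} describes all tails compatible with a given pair $(k,K)$. In \S\ref{sec:Momentum} we verify the hypotheses of Theorem~\ref{thm:Exact} for momentum SGD on non-convex losses.

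\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Result}&\textbf{Structure assumed}&\textbf{Conclusion}\\
\hline
\cite[Theorem 1]{HM}&Lipschitz, scalar bounds $k,K$&two power laws, and \eqref{eq:HM}\\
Theorem~\ref{thm:Bounds}&$\beta_*>0$, $\alpha_*<\infty$&$c\lambda^{-\alpha_*-\epsilon}\le\F(\lambda t)/\F(t)\le C\lambda^{-\beta_*+\epsilon}$\\
Theorem~\ref{thm:Exact}&also the annulus condition&$\F\asymp1/V$ iff $V$ is conserved; $\alpha_*,\beta_*$ are exact\\
Theorem~\ref{thm:All}&scalar bounds $k,K$&$\Phi$ occurs iff $c\lambda^{-\alpha}\le\Phi(\lambda t)/\Phi(t)\le C\lambda^{-\beta}$\\
\hline
\end{tabular}
\caption{\label{tab:Results}What is proved about the stationary tail. Moment assumptions are omitted.}
\end{table}

\paragraph{Related Work.}
Exact power laws are known for affine recursions \cite{Kesten,Goldie,GL}, including least-squares SGD \cite{GSZ,DM}. They are also known for maps asymptotic to similarities \cite{Mirek} and for scalar maps with limiting slopes \cite{Cline,ABB}. Li et al.\ \cite{Li} obtain exact tails for nonlinear SGD when the gradient noise is itself regularly varying, which is a different mechanism. Without a limit at infinity, the closest work besides \cite{HM} is that of Alsmeyer \cite{Alsmeyer}. He bounds the upper and lower limits of $\log\F(t)/\log t$ by scalar comparison, obtains the order of $\F$ when the two comparisons match, and notes that bounds on these limits give no information on the Matuszewska indices. Kittle and Kogler \cite{KK} prove polynomial upper bounds on metric spaces, and Bre\v{s}ar et al.\ \cite{BMR} derive lower bounds on invariant tails from drift conditions. We know of no earlier counterpart of Theorem~\ref{thm:Exact} or Theorem~\ref{thm:All}.

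Several of our tools are borrowed. Multi-step drift conditions like the one defining $\beta_*$ are standard in nonlinear time series \cite{Tjostheim,CP}. Testing stationarity against truncated Lyapunov functions comes from queueing theory \cite{BGT}. Harmonic functions of a killed chain were used in \cite{DKW} to find stationary tails of asymptotically homogeneous chains on $\mathbb Z_+$. Our Harnack inequality is in the spirit of those for jump processes \cite{BL}.

\paragraph{Notation.}
We write $\sz w=\max\{1,\|w\|\}$. The letters $c,C$ denote positive finite constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The symbols $\limsup_w$ and $\liminf_w$ refer to $\|w\|\to\infty$. The integral of $f$ against $\nu$ is $\nu(f)$, and $|E|$ is the Lebesgue measure of a set $E$. Proofs are given in Appendix~\ref{app:Proofs}.

\section{Optimizers as Markov chains far from the origin}\label{sec:Model}

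Let $\Psi$ be a jointly measurable random map on a separable Banach space $S$. As in \cite{HM}, an optimizer with fixed hyperparameters is the chain $W_{n+1}=\Psi_n(W_n)$, where the $\Psi_n$ are independent copies of $\Psi$. Write $\PP_w$ for its law when $W_0=w$, and put
\[
Z_n=\sz{W_n},\qquad R_n=Z_n/Z_0,\qquad L_p=\sup_{w}\E_wR_1^p .
\]
Then $L_p\ge1$ and $\E_wR_n^p\le L_p^n$. Define
\begin{align*}
\beta_*&=\sup\{s>0:\ \textstyle\limsup_w\E_wR_n^s<1\text{ for some }n\},\\
\alpha_*&=\inf\{s>0:\ \textstyle\liminf_w\E_w(R_n\wedge T)^s>1\text{ for some }n\text{ and }T<\infty\},
\end{align*}
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. By Jensen's inequality, the first set contains $(0,\beta_*)$ and the second contains $(\alpha_*,\infty)$. If every $L_p$ is finite, the truncation at $T$ can be dropped. The condition $\beta_*>0$ expresses stability, and $\alpha_*<\infty$ says that expansion is possible from every distant point.

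The comparison approach assumes instead that there are finite random variables $0\le k\le K$ and $M,M'\ge0$, and numbers $\alpha,\beta>0$, with
\begin{equation}\label{eq:Sandwich}
\begin{gathered}
k\|w\|-M\le\|\Psi(w)\|\le K\|w\|+M'\quad\text{for all }w\in S,\\
\E\log K<0,\qquad \E k^\alpha=\E K^\beta=1,\qquad \E (M')^\beta<\infty .
\end{gathered}
\end{equation}
The setting of \eqref{eq:HM} is a special case, in which $K$ is the Lipschitz constant of $\Psi$. Two common optimizers fall outside it.

\begin{example}[Small batches]\label{ex:Batch}
For the loss $\phi(x^\top w-y)$ on $\R^d$, SGD with batch size $B$ and step size $\gamma$ has
\begin{equation}\label{eq:SGD}
\Psi(w)=w-\gamma\,\mathsf g(w),\qquad \mathsf g(w)=\frac1B\sum_{i=1}^B\phi'(x_i^\top w-y_i)\,x_i .
\end{equation}
Here $\Psi(w)=w+\Psi(0)$ whenever $w$ is orthogonal to the batch. If $B<d$, this forces $k\le1\le K$.
\end{example}

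\begin{example}[Momentum]\label{ex:Momentum}
With momentum $\eta\in(0,1)$, the state consists of two consecutive iterates, and
\begin{equation}\label{eq:HB}
\Psi(w,w')=\bigl((1+\eta)w-\eta w'-\gamma\,\mathsf g(w),\ w\bigr).
\end{equation}
This is a bijection of $\R^{2d}$ that multiplies volume by $\eta^d$. The lower bound in \eqref{eq:Sandwich} puts the preimage of the ball of radius $r$ inside the ball of radius $(r+M)/k$. Hence $k\le\sqrt\eta<1$, for every loss, batch size and norm.
\end{example}

\section{The isotropic case with SGD}\label{sec:Iso}

Consider \eqref{eq:SGD} with $x\sim\mathcal N(0,I_d)$ and labels having all moments. Suppose that $\phi'(\zeta)=h(|\zeta|)\zeta$, where $h$ is continuous, slowly varying, and takes values in a compact interval $\mathcal I\subset(0,\infty)$. Let $H=B^{-1}\sum_ix_ix_i^\top$, and let $Y_\kappa=\|(I_d-\gamma\kappa H)\omega\|$ for a unit vector $\omega$. The law of $Y_\kappa$ does not depend on $\omega$.

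\begin{lemma}\label{lem:Iso}
Suppose that $\E\log Y_\kappa<0$ for all $\kappa\in\mathcal I$, and let $\alpha(\kappa)$ be the positive root of $\E Y_\kappa^{\alpha(\kappa)}=1$. Then the tail of every stationary law with unbounded support satisfies
\[
-\log\F(t)\sim\int_1^t\alpha(h(r))\,\frac{\dd r}{r}\qquad\text{as }t\to\infty .
\]
\end{lemma}

For constant $h$ this gives the least-squares exponent of \cite{GSZ,DM}. In general each scale contributes its own exponent. If $\alpha(h(r))$ oscillates slowly enough, then $\log\F(t)/\log t$ has no limit. An exact general theory must therefore replace the power $t^\alpha$ by a function $V(t)$, and replace Kesten's equation $\E Y^\alpha=1$ by a condition on $V$.

\section{Exact tails for general objectives and optimizers}\label{sec:General}

Throughout this section, $\pi$ is any stationary law with unbounded support, and $\F(t)=\pi(\|w\|>t)$. We study the inequalities
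\begin{align}
\F(\lambda t)&\ge c\,\lambda^{-a}\F(t)\qquad\text{for all }t,\lambda\ge1,\label{eq:Lower}\\
\F(\lambda t)&\le C\lambda^{-b}\F(t)\qquad\text{for all }t,\lambda\ge1.\label{eq:Upper}
\end{align}
At $t=1$ they are ordinary power-law bounds. The infimum of the admissible $a$ and the supremum of the admissible $b$ are the \emph{Matuszewska indices} of $1/\F$ \cite[\S2.1--2.2]{Bingham}.

\begin{theorem}\label{thm:Bounds}
For any jointly measurable $\Psi$, the following hold.
\begin{enumerate}[leftmargin=*]
\item Inequality \eqref{eq:Lower} holds for every $a>\alpha_*$.
\item If $0<b<\beta_*$ and $L_b<\infty$, then $\pi$ has a finite $b$th moment. If $L_p<\infty$ for some $p>\alpha_*$, then $\beta_*\le\alpha_*$, and \eqref{eq:Upper} holds for every $b<\beta_*$.
\item Under \eqref{eq:Sandwich}, we have $\beta\le\beta_*$ and $\alpha_*\le\alpha$. If also $K,M,M'$ have a finite moment of some order $p>\alpha$, then \eqref{eq:Lower} and \eqref{eq:Upper} hold with $a=\alpha$ and $b=\beta$.
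\end{enumerate}
\end{theorem}

In particular, the first limit superior in \eqref{eq:HM} can be replaced by a limit inferior, and one more moment removes both $\epsilon$'s. To pass from bounds to equalities, we assume
\begin{equation}\label{eq:Standing}
L_p<\infty\ \text{ for all }p,\qquad \beta_*>0,\qquad \alpha_*<\infty .
\end{equation}
Fix $s>0$, $n_1\ge1$ and $r_0\ge1$ with $\sup_{\|w\|>r_0}\E_wR_{n_1}^s<1$, and let $\tau=\inf\{n\ge0:Z_n\le r_0\}$. A \emph{gauge} is a non-decreasing function $V:[1,\infty)\to(0,\infty)$ with $\sup_tV(2t)/V(t)<\infty$. We call it \emph{conserved} if there are $c,C,r$ such that
\begin{equation}\label{eq:Conserved}
c\,V(\sz w)\,\ind_{\sz w>r}\le\E_w[V(Z_n);\,\tau>n]\le C\,V(\sz w)\qquad\text{for all }w\in S,\ n\ge0 .
\end{equation}
This is our substitute for Kesten's equation. It does not refer to $\pi$.

Our irreducibility assumption says that what is likely from one distant point is possible from any other point of comparable norm. Let $\mathcal A_\epsilon(v)=\{w:\epsilon\sz v\le\sz w\le\sz v/\epsilon\}$. The \emph{annulus condition} holds if there is $n_0\ge1$ such that, for every $\epsilon\in(0,1)$, there are $m$ and $C_\epsilon$ with
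\begin{equation}\label{eq:Annulus}
\PP_w(W_{n_0}\in E)\le C_\epsilon\sum_{j=1}^m\PP_v(W_j\in E)+\epsilon
\end{equation}
for all $v$ of sufficiently large norm, all $w\in\mathcal A_\epsilon(v)$, and all Borel $E\subset\mathcal A_\epsilon(v)$. The dynamics at widely separated scales need not resemble each other.

\begin{theorem}\label{thm:Exact}
Assume \eqref{eq:Standing}.
\begin{enumerate}[leftmargin=*]
\item If $V$ is a conserved gauge, then $\F(t)\asymp1/V(t)$ for $t\ge1$.
\item Under the annulus condition, a conserved gauge exists. Consequently, a gauge $V$ satisfies $\F\asymp1/V$ if and only if it is conserved.
\item If a conserved gauge exists, and in particular under the annulus condition, then
\begin{equation}\label{eq:Indices}
\alpha_*=\inf\{a:\eqref{eq:Lower}\text{ holds}\},\qquad \beta_*=\sup\{b:\eqref{eq:Upper}\text{ holds}\}.
\end{equation}
\item Suppose that $\|\Psi(w)-\tilde\Psi(w)\|/\|w\|\to0$ in probability as $\|w\|\to\infty$, where $\tilde\Psi$ is almost surely Lipschitz, satisfies \eqref{eq:Standing}, and has a conserved gauge $V$. Then \eqref{eq:Indices} holds for $\Psi$, and $\F(t)=V(t)^{-1+o(1)}$.
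\end{enumerate}
\end{theorem}

The gauge constructed in part 2 has a direct meaning: $1/V(t)$ is the expected time spent above level $t$ before $\tau$, starting from any fixed distant point. Part 4 allows perturbations of the update that are sublinear but otherwise irregular.

Finally, the restrictions in Theorem~\ref{thm:Bounds}(3) are the only ones that \eqref{eq:Sandwich} places on the order of the tail.

\begin{theorem}\label{thm:All}
Let $0\le k\le K$ satisfy $\E\log K<0$, $\E k^\alpha=\E K^\beta=1$, and $\E K^p<\infty$ for some $p>\alpha$. For $\Phi:[1,\infty)\to(0,\infty)$, the following are equivalent.
\begin{enumerate}[leftmargin=*]
\item There are $c,C$ with $c\lambda^{-\alpha}\le\Phi(\lambda t)/\Phi(t)\le C\lambda^{-\beta}$ for all $t,\lambda\ge1$.
\item Some $\Psi$ that satisfies \eqref{eq:Sandwich} with this $(k,K)$ and $\E(M+M')^p<\infty$ has a stationary law with $\F\asymp\Phi$.
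\end{enumerate}
In statement 2, one may take $\Psi(w)=w-\ell'(w)$ on $\R$, with Lipschitz constant $K$ and a unique stationary law, where $\ell$ is a random $C^\infty$ loss with $1+k\le\ell''\le1+K$.
\end{theorem}

\section{Application to momentum and non-convex losses}\label{sec:Momentum}

Let $d\ge2$, and let $x$ have a continuous, strictly positive density and all moments. Let $y=x^\top w^*+e$, where $e$ is independent of $x$, has all moments, and is not almost surely zero. Suppose that $\phi\in C^2$ satisfies
\begin{equation}\label{eq:Phi}
\phi'(0)=0,\qquad \phi''(\zeta)+\phi'(\zeta)/\zeta\ge m_1>0,\qquad|\phi''(\zeta)|\le m_2\qquad(\zeta\ne0).
\end{equation}
This includes all smooth, strongly convex losses with bounded curvature and minimum at zero. It also includes $\phi'(\zeta)=\zeta\{1+\frac1{10}\sin(7\log(1+\zeta^2))\}$. For that loss, $\phi''$ is negative at arbitrarily large $\zeta$, and $\phi'(\zeta)/\zeta$ has no limit.

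\begin{proposition}\label{prop:Momentum}
Consider \eqref{eq:SGD}, or \eqref{eq:HB} with $\eta\in(0,1)$. For every $B\ge1$ and $\gamma>0$, all $L_p$ are finite, $\alpha_*<\infty$, and the annulus condition holds. Moreover, $\beta_*\ge2$ for all sufficiently small $\gamma$. Whenever $\beta_*>0$, a stationary law exists, and every stationary law has unbounded support.
\end{proposition}

Thus, whenever $\beta_*>0$, the tail lies between two power laws, its order is determined by \eqref{eq:Conserved}, and its indices are exactly $\alpha_*$ and $\beta_*$. In this model, momentum does not remove the heavy tail, however small the step size.

\section{Discussion}

\paragraph{Degenerate laws.}
The assumption of unbounded support is also needed for the lower bounds in \cite{HM}. For example, $\Psi(w)=Kw$ has the stationary law $\delta_0$. The assumption holds if $\Psi(w)$ is an unbounded random variable for each $w$.

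\paragraph{Irreducibility.}
The identities \eqref{eq:Indices} can fail under \eqref{eq:Standing} alone. Take bounded $k,K$ as in \eqref{eq:Sandwich} with $\beta<\alpha$, and $\Psi(w)=(kw_1+\xi_1,Kw_2+\xi_2)$ with independent Gaussian $\xi_i$. Theorem~\ref{thm:Bounds}(3), applied to each coordinate, gives $\F(t)\asymp t^{-\beta}$. Starting on the first axis shows that $\alpha_*=\alpha$.

\paragraph{What remains open.}
The annulus condition is designed for continuously distributed data. Theorem~\ref{thm:Bounds} and Theorem~\ref{thm:Exact}(1) also apply to finite datasets, but we have no general existence result for conserved gauges there. We do not identify leading constants or study the rate of convergence to stationarity.

\section{Conclusion}
A stable and sufficiently irreducible optimizer with expanding multiplicative noise conserves a gauge of the norm, and its stationary tail is the reciprocal of that gauge up to constants. The gauge need not be a power. Under scalar bounds on the update, it can be any function whose growth between every two scales lies between the powers $\beta$ and $\alpha$.

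\appendix
\section{Proofs}\label{app:Proofs}

We write $z$ for the function $w\mapsto\sz w$. The $n$-step \emph{drift} of a function $f$ is $\E_wf(W_n)-f(w)$. If $f$ is $\pi$-integrable, its drift has $\pi$-integral zero.

The proofs of Theorem~\ref{thm:Bounds}(1,2) use no property of the norm. They remain valid with $z$ replaced by $V(z)$, for any increasing bijection $V$ of $[1,\infty)$. In that case $R_n$ is replaced by $U_n=V(Z_n)/V(Z_0)$, and we denote the two exponents by $\alpha_*^V$ and $\beta_*^V$. Hence, if $\sup_w\E_wU_1^p<\infty$ for all $p$ and $\alpha_*^V\le1\le\beta_*^V$, then for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:Rescaled}
c_\epsilon\Bigl(\frac{V(u)}{V(t)}\Bigr)^{-1-\epsilon}\le\frac{\F(u)}{\F(t)}\le C_\epsilon\Bigl(\frac{V(u)}{V(t)}\Bigr)^{-1+\epsilon},\qquad 1\le t\le u .
\end{equation}

\subsection{Bounds on the tail}

\begin{proof}[Proof of Lemma~\ref{lem:Iso}]
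The variable $Y_\kappa$ is almost surely positive, is unbounded, and has all moments. So $\E Y_\kappa^a-1$ is negative for $0<a<\alpha(\kappa)$ and positive for $a>\alpha(\kappa)$. As this expression is continuous in $\kappa$, so is $\alpha(\kappa)$. Let $V(t)=\exp\int_1^t\alpha(h(r))\,\dd r/r$. Then $U_1\le(1\vee R_1)^{\max_{\mathcal I}\alpha}$ has all moments bounded uniformly in $w$.

Every sequence with $\|w\|\to\infty$ has a subsequence along which $h(\|w\|)\to\kappa$ and $w/\|w\|\to\omega$. Slow variation implies that $h(\lambda r)/h(r)\to1$ locally uniformly in $\lambda>0$ \cite[Theorem 1.2.1]{Bingham}. Along the subsequence, therefore, $R_1\to Y_\kappa$ and $U_1\to Y_\kappa^{\alpha(\kappa)}$ almost surely. Thus $\E_wU_1^a\to\E Y_\kappa^{a\alpha(\kappa)}$, which is less than one for $0<a<1$ and greater than one for $a>1$. Hence $\alpha_*^V\le1\le\beta_*^V$, and \eqref{eq:Rescaled} applies.
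\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Bounds}]
Since $\F$ is positive and monotone, it suffices to prove \eqref{eq:Lower} and \eqref{eq:Upper} for $t$ above some fixed radius.

\emph{Part 1.} Choose $n$, $T>1$, $r\ge1$ and $\delta>0$ with $\E_w(R_n\wedge T)^a\ge1+\delta$ on $\{z>r\}$. For $r\le t\le u$, let $f=((z\wedge Tu)^a-t^a)_+$. Its $n$-step drift is non-negative on $\{z\le t\}$ and at least $-(Tu)^a$ on $\{z>u\}$. On $\{t<z\le u\}$,
\[
\E_wf(W_n)\ge z^a\,\E_w(R_n\wedge T)^a-t^a\ge f(w)+\delta t^a .
\]
Integrating against $\pi$ gives $\delta t^a(\F(t)-\F(u))\le(Tu)^a\F(u)$. Therefore $t^a\F(t)\le(1+T^a/\delta)u^a\F(u)$, which is \eqref{eq:Lower}.

We record a consequence. Inequality \eqref{eq:Lower} gives $\pi(z>yt)\le Cy^{-a}\F(t)$ for $0<y\le1\le t$. So, for $p>a$,
\begin{equation}\label{eq:Karamata}
\pi\bigl((z/t\wedge1)^p\bigr)=\int_0^1py^{p-1}\pi(z>yt)\,\dd y\le C\F(t),\qquad t\ge1 .
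\end{equation}

\emph{Part 2.} Choose $n$, $r\ge1$ and $\kappa<1$ with $\E_wR_n^b\le\kappa$ on $\{z>r\}$. If $L_b<\infty$, then $\E_wZ_n^b\le\kappa z^b+C$ everywhere, and so $\E_wZ_{jn}^b\le\kappa^jz^b+C'$. By stationarity, $\pi(z^b\wedge T)\le\pi((\kappa^jz^b+C')\wedge T)$. Letting $j\to\infty$ and then $T\to\infty$ gives $\pi(z^b)\le C'$.

Now let $L_p<\infty$ with $p>\alpha_*$. If $\beta_*>\alpha_*$, we could choose $\alpha_*<a<b<\beta_*\wedge p$, and then \eqref{eq:Lower} would contradict $\pi(z^b)<\infty$. Hence $\beta_*\le\alpha_*<p$. For $0<b<\beta_*$ and $t\ge r$, the function $f=(z^b-t^b)_+$ is integrable and is at most $t^b(z/t)^p$. Its $n$-step drift is at most $L_p^nt^b(z/t)^p$ on $\{z\le t\}$, and at most $t^b-(1-\kappa)z^b$ on $\{z>t\}$. By \eqref{eq:Karamata},
\[
(1-\kappa)\,\pi(z^b\ind_{z>t})\le Ct^b\F(t),
\]
and Markov's inequality gives \eqref{eq:Upper}.

\emph{Part 3.} Neither $k$ nor $K$ is constant. Strict convexity therefore gives $\E K^b<1$ for $0<b<\beta$, and $\E k^a>1$ for $a>\alpha$. For $\|w\|\ge1$,
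\[
k-M/\|w\|\le R_1\le K+(M'+1)/\|w\| .
\]
Dominated convergence gives $\beta\le\beta_*$, and Fatou's lemma with $T$ large gives $\alpha_*\le\alpha$. Under the extra moment assumption $L_p<\infty$, so parts 1 and 2 supply the hypotheses of Lemma~\ref{lem:Window} below. Apply it with $(A,D,\theta)=(k,M,\alpha)$ and with $(A,D,\theta)=(K,M',\beta)$.
\end{proof}

The next lemma requires a comparison only on the range of scales in question. This locality is essential for Theorem~\ref{thm:All}.

\begin{lemma}\label{lem:Window}
Suppose that \eqref{eq:Lower} and \eqref{eq:Upper} hold with $0<b\le a<p$, and that $L_p<\infty$. Let $A,D\ge0$ have finite $p$th moments, where $A$ is non-constant and $\E A^\theta=1$ for some $\theta\in(0,p)$. There are $c,C$ such that, for all $1\le t\le u$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $\|\Psi(w)\|\ge A\|w\|-Dt$ whenever $t<\|w\|\le u$, then $\F(u)\ge c(u/t)^{-\theta}\F(t)$;
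\item if $\|\Psi(w)\|\le A\|w\|+Dt$ whenever $t<\|w\|\le u$, then $\F(u)\le C(u/t)^{-\theta}\F(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\theta'$ with $(\theta-1)_+<\theta'<\theta$, so that $\E A^{\theta'}<1$. As $y\to\infty$,
\[
\E(Ay\pm D)_+^\theta=y^\theta+O(y^{(\theta-1)_+}),\qquad \E(Ay\pm D)_+^{\theta'}=(\E A^{\theta'}+o(1))y^{\theta'} .
\]
Put $\varphi_\pm(y)=y^\theta\pm y^{\theta'}$. There is then $\Lambda\ge1$ such that, for $y\ge\Lambda$,
\begin{equation}\label{eq:Barriers}
\E\varphi_-((Ay-D)_+)\ge\varphi_-(y)+1,\qquad \E\varphi_+(Ay+D)\le\varphi_+(y).
\end{equation}
Below, $y=\|w\|/t$, $U=u/t$, and all drifts are over one step.

(a) Let $f(y)=(\varphi_-(y)-\varphi_-(\Lambda))_+\wedge U^\theta$. This function is non-decreasing, vanishes on $[0,\Lambda]$, and satisfies $f(y)\ge\varphi_-(y)-\varphi_-(\Lambda)-U^\theta(y/U)^p$. Its drift is non-negative for $y\le\Lambda$, and is at least $-U^\theta$ for $y>U$. For $\Lambda<y\le U$ it is at least $1-CU^\theta(y/U)^p$, by \eqref{eq:Barriers}. Integrating and using \eqref{eq:Karamata}, we obtain $\F(\Lambda t)-\F(u)\le CU^\theta\F(u)$. Since $\F(\Lambda t)\ge c\F(t)$, (a) follows.

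(b) Choose $\varrho>1$ with $\PP(A>\varrho^2)>0$, and suppose that $U\ge\varrho\Lambda$. Let $f(y)=(\varphi_+(y)\wedge\varphi_+(U))\ind_{y>1}$, so that $f(y)\le2y^p$. Its drift is at most $2L_p(z/t)^p$ for $y\le\Lambda$, and is at most zero for $y>U$. For $\Lambda<y\le U$, \eqref{eq:Barriers} bounds the drift above by
\[
-\E\bigl(\varphi_+(Ay+D)-\varphi_+(U)\bigr)_+\le-cU^\theta\ind_{y>U/\varrho}.
\]
By \eqref{eq:Karamata}, $\F(u/\varrho)-\F(u)\le CU^{-\theta}\F(t)$. Use \eqref{eq:Upper} to choose $J$ with $\F(\varrho^Jr)\le\F(r)/2$ for all $r\ge1$. If $U\ge\varrho^J\Lambda$, apply the preceding estimate at $u,u/\varrho,\dots,u/\varrho^{J-1}$ and sum. This gives
\[
\F(u)\le\F(u/\varrho^J)-\F(u)\le CU^{-\theta}\F(t).
\]
If $U<\varrho^J\Lambda$, then (b) follows from $\F(u)\le\F(t)$.
\end{proof}

\subsection{The exact order of the tail}

We work with the chain killed at time $\tau$. Assume \eqref{eq:Standing}, and put $Q^nf(w)=\E_w[f(W_n);\tau>n]$ and $G=\sum_{n\ge0}Q^n$. The choice of $r_0$ and the Markov property at $\tau$ give, for some $\kappa<1$ and all $p>0$,
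\begin{equation}\label{eq:Killed}
Q^nz^s\le C\kappa^nz^s,\qquad \E_w[Z_n^p;\tau\le n]\le L_p^nr_0^p .
\end{equation}
In particular, $\tau<\infty$ almost surely.

Since $\alpha_*<\infty$, there are $n$ and $\varrho>1$ with $\liminf_w\PP_w(R_n>\varrho)>0$. Iterating gives $\liminf_w\PP_w(R_{n_2}>2)>0$ for some $n_2$. The event $\{R_{n_2}>T\}$ has uniformly small probability for large $T$. By \eqref{eq:Killed}, the event $\{R_{n_2}>2,\tau\le n_2\}$ has probability $O(1/\sz w)$. Hence there are $T$, $c_0\in(0,1)$ and $r_1\ge r_0$ with
\begin{equation}\label{eq:Double}
\PP_w(2<R_{n_2}\le T,\ \tau>n_2)\ge c_0\qquad\text{for }\sz w>r_1 .
\end{equation}
Let $a_0=\log_2(1/c_0)$, and fix any $q>\max\{a_0,2s\}$. For $t\ge1$ define
\[
f_t=(z/t\wedge1)^q,\qquad g_t=Gf_t,\qquad \sigma_t=\inf\{n\ge0:Z_n>t\}.
\]
We use three elementary estimates, valid for $1\le r\le t$:
\begin{gather}
g_t\le C(z/t)^s,\label{eq:Green}\\
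\E_w[(Z_{\sigma_t}/t)^q;\sigma_t<\tau]\le(\sz w/t)^q+L_q\,g_t(w),\label{eq:Overshoot}\\
0\le g_t(w)-\E_w[g_t(W_{\sigma_r});\sigma_r<\tau]\le(r/t)^qg_r(w).\label{eq:Split}
\end{gather}
The first follows from $f_t\le(z/t)^s$ and \eqref{eq:Killed}. For the second, the event $\sigma_t=0$ contributes at most $(\sz w/t)^q$, and the event $\sigma_t=n+1$ contributes at most $\E_w[(Z_{n+1}/t)^q;n<\sigma_t\wedge\tau]\le L_qQ^nf_t(w)$. In the third, the difference equals $\E_w\sum_{n<\sigma_r\wedge\tau}f_t(W_n)$, and $f_t=(r/t)^qf_r$ on $\{z\le r\}$.

Call $\nu=\mu G$ an \emph{occupation measure} if $\mu$ is a finite measure with all moments of $z$ finite, and $\bar\nu(t)=\nu(z>t)>0$ for all $t$. Such a $\nu$ is finite by \eqref{eq:Killed}. By \eqref{eq:Double}, $\delta_vG$ is an occupation measure when $\sz v>r_1$.

The restriction $\pi'$ of $\pi$ to $\{z>r_0\}$ is another. Indeed, let $\mu=\PP_\pi(Z_0\le r_0<Z_1,\,W_1\in\cdot\,)$, which has all moments. Stationarity gives $\pi'=\mu+\pi'Q^1$. The mass of $\pi'Q^n$ is $\PP_\pi(\tau>n)\to0$, so iteration gives $\pi'=\mu G$.

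Two lemmas are proved after the main argument. Lemma~\ref{lem:Occupation} compares $\bar\nu(t)$ with the chance of crossing level $t$. Lemma~\ref{lem:Harnack} is a Harnack inequality for $g_t$.

\begin{proof}[Proof of Theorem~\ref{thm:Exact}]
We abbreviate $V\circ z$ to $V$.

\emph{Part 1.} We show that $\bar\nu\asymp1/V$ for every occupation measure $\nu=\mu G$. Take $q$ so large that $V(\lambda t)\le C\lambda^qV(t)$, and let $r$ be as in \eqref{eq:Conserved}. For some $j$ we have $\mu Q^j(z>r)>0$. Applying \eqref{eq:Conserved} at times $0$ and $j$ shows that $c\le\mu Q^nV\le C$ for all $n\ge j$. For $t\ge r\vee1$, the strong Markov property gives
\[
\mu Q^nV=\E_\mu[V(Z_n);n<\sigma_t\wedge\tau]+\E_\mu[Q^{n-\sigma_t}V(W_{\sigma_t});\sigma_t\le n,\ \sigma_t<\tau].
\]
The first term is at most $V(t)\PP_\mu(\tau>n)$, which tends to zero as $n\to\infty$. By \eqref{eq:Conserved}, the integrand in the second term is comparable to $V(Z_{\sigma_t})$, which lies between $V(t)$ and $CV(t)(Z_{\sigma_t}/t)^q$. Letting $n\to\infty$ and using Lemma~\ref{lem:Occupation}, we get $V(t)\bar\nu(t)\asymp1$.

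\emph{Part 2.} Take any occupation measure $\nu=\mu G$, and let $V=1/\bar\nu$. By Lemma~\ref{lem:Occupation} this is a gauge. Let $r_2$ be as in Lemma~\ref{lem:Harnack}, and suppose that $r_2\le\sz v=r\le t$. For $\sz w>r$,
\[
c\,g_t(v)\le g_t(w)\le C(\sz w/r)^qg_t(v).
\]
The upper bound is Lemma~\ref{lem:Harnack}. If $\sz w\le t$, the lower bound is the same lemma with $v$ and $w$ exchanged. If $\sz w>t$, it follows from $g_t(w)\ge1$ and \eqref{eq:Green}.

Now integrate \eqref{eq:Split} against $\mu$. Using $\mu(g_t)=\nu(f_t)$, the inequality $(r/t)^q\le g_t(v)$, and Lemma~\ref{lem:Occupation}, we obtain
\[
\bar\nu(t)\asymp\bar\nu(\sz v)\,g_t(v),\qquad r_2\le\sz v\le t .
\]
So $h_t=g_t/\bar\nu(t)$ is comparable to $V$ on $\{r_2\le z\le t\}$. Lemma~\ref{lem:Harnack} with $\sz v=r_2$ also gives $h_t\le Cz^q$ on all of $S$, for $t\ge r_2$. Therefore
\[
cV\ind_{z\ge r_2}\le\liminf_{t\to\infty}h_t\le\limsup_{t\to\infty}h_t\le CV .
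\]
For fixed $n$, since $\bar\nu(t)\ge ct^{-a_0}$,
\[
0\le h_t-Q^nh_t=\sum_{j<n}\frac{Q^jf_t}{\bar\nu(t)}\le C_nz^qt^{a_0-q}\longrightarrow0\qquad(t\to\infty).
\]
The reverse Fatou lemma, with dominating function $Cz^q$, gives $cV\ind_{z\ge r_2}\le CQ^nV$. Fatou's lemma gives $cQ^n(V\ind_{z\ge r_2})\le CV$. Also $Q^n(V\ind_{z<r_2})\le V(r_2)\le CV$. None of these constants depends on $n$, so $V$ is conserved. The equivalence in part 2 follows from part 1, since a gauge comparable to a conserved gauge is conserved.

\emph{Parts 3 and 4.} Let $V$ be a conserved gauge for $\Psi$ or for $\tilde\Psi$. By the proof of part 1, $1/V$ is comparable to the tail of an occupation measure of that chain. Decreasing $s$ and increasing $q$ if necessary, Lemma~\ref{lem:Occupation} gives
\begin{equation}\label{eq:VGrowth}
c\lambda^s\le V(\lambda t)/V(t)\le C\lambda^q,\qquad t,\lambda\ge1 .
\end{equation}
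We may thus replace $V$ by the comparable function $1+\int_1^tV(r)\,\dd r/r$, which is an increasing bijection of $[1,\infty)$. We claim that, with constants independent of $n$,
\begin{equation}\label{eq:Asymptotic}
c\le\textstyle\liminf_w\E_wU_n\le\limsup_w\E_wU_n\le C .
\end{equation}
In part 3 this follows from \eqref{eq:Conserved}, because $\E_w[V(Z_n);\tau\le n]$ is bounded in $w$ by \eqref{eq:Killed}, while $V(\sz w)\to\infty$.

In part 4, the same argument proves \eqref{eq:Asymptotic} for $\tilde\Psi$. Run both chains from $w$ using copies of the pair $(\Psi,\tilde\Psi)$, and let $\Delta_n=\|W_n-\tilde W_n\|$. Then
\[
\Delta_{n+1}\le\mathrm{Lip}(\tilde\Psi_n)\Delta_n+\|\Psi_n(W_n)-\tilde\Psi_n(W_n)\| .
\]
Uniform integrability gives $\E\|\Psi(v)-\tilde\Psi(v)\|\le\epsilon\sz v+C_\epsilon$ for all $v$ and $\epsilon>0$. So the last term has mean $o(\sz w)$. By induction, $\Delta_n/\sz w\to0$ in probability, and hence in every $L^p$. By \eqref{eq:VGrowth}, $\E_wV(1\vee\Delta_n)=o(V(\sz w))$. Finally, $V(Z_n)\le C\{V(\tilde Z_n)+V(1\vee\Delta_n)\}$, and the same holds with the two chains exchanged. This proves \eqref{eq:Asymptotic} for $\Psi$.

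The rest of the proof is common to both parts. We use the following consequence of H\"older's inequality. Suppose that $X_n\ge0$ and that $\limsup_w\E_wX_n^{\epsilon}\to0$ as $n\to\infty$ for some $\epsilon>0$, and hence for all smaller $\epsilon$. Then, for $a>0$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if $\sup_n\limsup_w\E_wX_n^a<\infty$, then $\limsup_w\E_wX_n^{a'}\to0$ for every $0<a'<a$;
\item if $\liminf_n\liminf_w\E_wX_n^a>0$, then $\liminf_w\E_wX_n^{a'}\to\infty$ for every $a'>a$.
\end{enumerate}
This applies to $R_n$, because $\limsup_w\E_wR_n^s\to0$ by \eqref{eq:Killed}. It also applies to $U_n$, because $U_n\le C(R_n^s+R_n^q)$. From \eqref{eq:Asymptotic} we obtain $\alpha_*^V\le1\le\beta_*^V$. Hence \eqref{eq:Rescaled} holds, and $\F=V^{-1+o(1)}$.

Suppose that \eqref{eq:Lower} holds with exponent $a>0$. By \eqref{eq:Rescaled}, $V(\lambda t)\le C\lambda^{a_1}V(t)$ with $a_1=a/(1-\epsilon)$. Thus $U_n\le C(R_n^s+R_n^{a_1})$, and \eqref{eq:Asymptotic} and (ii) give $\alpha_*\le a_1$.

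Suppose that \eqref{eq:Upper} holds with exponent $b>0$. Then $V(\lambda t)\ge c\lambda^{b_1}V(t)$ with $b_1=b/(1+\epsilon)$. Thus $R_n^{b_1}\le1+CU_n$, and \eqref{eq:Asymptotic} and (i) give $\beta_*\ge b_1$. Letting $\epsilon\to0$ and using Theorem~\ref{thm:Bounds} proves \eqref{eq:Indices}.
\end{proof}

\begin{lemma}\label{lem:Occupation}
Assume \eqref{eq:Standing}, and let $\nu=\mu G$ be an occupation measure. Uniformly in $t,\lambda\ge1$, we have $c\lambda^{-a_0}\le\bar\nu(\lambda t)/\bar\nu(t)\le C\lambda^{-s}$ and
\[
\bar\nu(t)\asymp\nu(f_t)\asymp\PP_\mu(\sigma_t<\tau)\asymp\E_\mu[(Z_{\sigma_t}/t)^q;\sigma_t<\tau].
\]
\end{lemma}

\begin{proof}
Since $\nu\ge\nu Q^{n_2}$, \eqref{eq:Double} gives $\bar\nu(2t)\ge c_0\bar\nu(t)$ for $t\ge r_1$. This proves the lower bound on the ratio. As in \eqref{eq:Karamata}, it follows that $\bar\nu(t)\le\nu(f_t)\le C\bar\nu(t)$. By \eqref{eq:Overshoot},
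\[
\PP_\mu(\sigma_t<\tau)\le\E_\mu[(Z_{\sigma_t}/t)^q;\sigma_t<\tau]\le\mu(z^q)t^{-q}+L_q\nu(f_t)\le C\bar\nu(t).
\]
No time is spent above $\lambda t$ before $\sigma_t$. Hence \eqref{eq:Green}, the Cauchy--Schwarz inequality and $q>2s$ give
\[
\bar\nu(\lambda t)\le\E_\mu[g_{\lambda t}(W_{\sigma_t});\sigma_t<\tau]\le C\lambda^{-s}\,\PP_\mu(\sigma_t<\tau)^{1/2}\,\bar\nu(t)^{1/2}.
\]
This proves the upper bound on the ratio. Taking $\lambda=1$ gives $\bar\nu(t)\le C\PP_\mu(\sigma_t<\tau)$.
\end{proof}

\begin{lemma}\label{lem:Harnack}
Assume \eqref{eq:Standing} and the annulus condition. There are $C$ and $r_2>r_1$ such that
\[
g_t(w)\le C\bigl(1\vee\sz w/\sz v\bigr)^qg_t(v)\qquad\text{whenever }w\in S\text{ and }r_2\le\sz v\le t .
\]
\end{lemma}

\begin{proof}
Write $g=g_t$ and $J(r)=\sup_wg(w)/(1\vee\sz w/r)^q$. This is finite by \eqref{eq:Green}, and $J(r')\le(r'/r)^qJ(r)$ for $r'\ge r$. We first show that for every $\delta>0$ there are $C_\delta$ and $r_\delta>r_1$, independent of $t$, such that
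\begin{equation}\label{eq:Claim}
g(w)\le C_\delta\,g(v)+\delta J(r)\qquad\text{if }\sz w\le\sz v=r\text{ and }r_\delta\le r\le t .
\end{equation}
Note that $(r/t)^q\le g(v)\le J(r)$. So \eqref{eq:Green}--\eqref{eq:Split} give
\begin{equation}\label{eq:Inner}
g\le C(z/r)^sJ(r)\qquad\text{on }\{z\le r\}.
\end{equation}
Let $\Lambda>1$ and $0<\epsilon<1/\Lambda$. If $\sz w<\epsilon r$, then $g(w)\le C\epsilon^sJ(r)$. Otherwise $w\in\mathcal A_\epsilon(v)$, and
\[
g(w)=\sum_{n<n_0}Q^nf_t(w)+Q^{n_0}g(w)\le C\,g(v)+\E_wg(W_{n_0}).
\]
In the last expectation, the event $\{Z_{n_0}<\epsilon r\}$ contributes at most $C\epsilon^sJ(r)$, by \eqref{eq:Inner}. The event $\{Z_{n_0}>\Lambda r\}$ contributes at most $L_{q+1}^{n_0}J(r)/\Lambda$. What remains is the expectation of $\hat g=g\ind_{\epsilon r\le z\le\Lambda r}$, a function bounded by $\Lambda^qJ(r)$. Applying \eqref{eq:Annulus} to its level sets gives
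\[
\E_w\hat g(W_{n_0})\le C_\epsilon\sum_{j=1}^m\E_v\hat g(W_j)+\epsilon\Lambda^qJ(r).
\]
For $j\le m$, we use $Q^jg\le g$ and \eqref{eq:Killed} to obtain
\[
\E_v\hat g(W_j)\le Q^jg(v)+\Lambda^qJ(r)\,\PP_v(\tau\le j,\ Z_j\ge\epsilon r)\le g(v)+\frac{\Lambda^qL_1^mr_0}{\epsilon r}J(r).
\]
Altogether, in both cases,
\[
g(w)\le(C+mC_\epsilon)\,g(v)+\Bigl(\frac C\Lambda+C\epsilon^s+\epsilon\Lambda^q+\frac{mC_\epsilon\Lambda^qL_1^mr_0}{\epsilon r}\Bigr)J(r),
\]
where $C$ does not depend on $\Lambda$ or $\epsilon$. Choosing $\Lambda$ large, then $\epsilon$ small, and then $r_\delta$ large proves \eqref{eq:Claim}.

Take $\delta=T^{-q}/2$ and $r_2=r_\delta$, and let $r_2\le\sz v=r\le t$. By \eqref{eq:Double} and $g\ge Q^{n_2}g$, there are points $v_0=v,v_1,v_2,\dots$ with
\[
2<\sz{v_{j+1}}/\sz{v_j}\le T,\qquad g(v_{j+1})\le g(v_j)/c_0 .
\]
With $\rho_j=\sz{v_j}$, it follows that $g(v_j)\le(\rho_j/r)^qg(v)$. Given $w\in S$, take the least $j$ with $\rho_j\ge\sz w$, so that $\rho_j/r\le T(1\vee\sz w/r)$. If $\rho_j\le t$, then \eqref{eq:Claim} at $v_j$ gives
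\[
g(w)\le(\rho_j/r)^q\bigl(C_\delta\,g(v)+\delta J(r)\bigr).
\]
If $\rho_j>t$, then \eqref{eq:Green} gives $g(w)\le C(\rho_j/t)^q\le C(\rho_j/r)^qg(v)$. Dividing by $(1\vee\sz w/r)^q$ and taking the supremum over $w$, we find $J(r)\le Cg(v)+J(r)/2$. As $J(r)$ is finite, the lemma follows.
\end{proof}

\subsection{Realizing a prescribed tail}

\begin{proof}[Proof of Theorem~\ref{thm:All}]
Statement 2 implies statement 1 by Theorem~\ref{thm:Bounds}(3). For the converse we construct a map whose slope has magnitude $K$ where its own stationary tail is too light, and $k$ where that tail is too heavy.

The function $\Phi$ varies by a bounded factor on dyadic intervals. We may therefore replace it by a comparable function that is smooth and positive on $[0,\infty)$, with $\Phi\ge1$ on $[0,1]$. Let $\mathcal K$ be the set of odd, non-decreasing, $1$-Lipschitz functions on $\R$. It is convex, and it is compact for locally uniform convergence. For $\Theta\in\mathcal K$ and $\xi\sim\mathcal N(0,1)$ independent of $(k,K)$, put
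\[
\Psi_\Theta(w)=\xi-kw-(K-k)\Theta(w).
\]
This map is $K$-Lipschitz and satisfies \eqref{eq:Sandwich} with $M=M'=|\xi|$.

Fix $0<b<\beta\wedge1$. Since $\E K^b<1$, the chain strictly contracts the Wasserstein metric with cost $|w-w'|^b$. Every stationary law has a finite $b$th moment, by Theorem~\ref{thm:Bounds}(2). So there is a unique stationary law $\pi_\Theta$, and its $b$th moment is at most $\E|\xi|^b/(1-\E K^b)$. It is a Gaussian convolution, so its tail $\F_\Theta$ is smooth and positive. If $\Theta_j\to\Theta$, then the laws $\pi_{\Theta_j}$ are tight, and each weak limit point is stationary for $\Psi_\Theta$. Hence $\F_{\Theta_j}\to\F_\Theta$ pointwise.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. By dominated convergence,
\[
(\mathcal T\Theta)(w)=\int_0^w\chi\bigl(\F_\Theta(|v|)/\Phi(|v|)\bigr)\,\dd v
\]
defines a continuous map from $\mathcal K$ to itself. By the Schauder--Tychonoff theorem it has a fixed point $\Theta$. Write $\Psi=\Psi_\Theta$ and $\rho=\F_\Theta/\Phi$. Then $\Theta'(w)=\chi(\rho(|w|))$ is smooth and equals one on $[-1,1]$. So $\Psi$ has Lipschitz constant $K$, and $\ell'(w)=w-\Psi(w)$ defines a loss of the stated form. By Theorem~\ref{thm:Bounds}, Lemma~\ref{lem:Window} applies to this chain. We use it with $D=K+|\xi|$ to show that $\rho\asymp1$ on $[1,\infty)$.

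Suppose that $\rho(u)>2$. Since $\rho(1)\le1$, there is a last point $t\in[1,u]$ with $\rho(t)=2$. Then $\Theta'=0$ on $[t,u]$, so $|\Psi(w)|\le k|w|+Dt$ for $|w|\le u$. By Lemma~\ref{lem:Window}(b) with $\theta=\alpha$, and the lower bound in statement 1, we get $\rho(u)\le C\rho(t)=2C$.

Suppose that $\rho(u)<1$. Let $t$ be the last point of $[1,u]$ with $\rho(t)=1$, or let $t=1$ if there is none. Then $\Theta'=1$ on $[t,u]$, so $|\Psi(w)|\ge K|w|-Dt$ for $|w|\le u$. By Lemma~\ref{lem:Window}(a) with $\theta=\beta$, and the upper bound in statement 1, we get $\rho(u)\ge c\rho(t)\ge c\rho(1)>0$.
\end{proof}

\subsection{SGD with momentum}

\begin{proof}[Proof of Proposition~\ref{prop:Momentum}]
Translation does not affect the assertions, so take $w^*=0$. We treat \eqref{eq:SGD} as the case $\eta=0$. The state is $W_n=(w_n,w_{n-1})$ if $\eta>0$, and $W_n=w_n$ if $\eta=0$. Since $(\zeta\phi'(\zeta))'=\zeta\{\phi''(\zeta)+\phi'(\zeta)/\zeta\}$, \eqref{eq:Phi} implies
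\begin{equation}\label{eq:Sector}
m_1/2\le\phi'(\zeta)/\zeta\le m_2 .
\end{equation}
Both $\mathrm{Lip}(\Psi)$ and $\|\Psi(0)\|$ have all moments, so every $L_p$ is finite.

Start from a state $v$ of large norm, and rescale by $u_n=w_n/\|v\|$. With $N(w)=\mathsf g(w)/\|w\|$,
\[
u_{n+1}=(1+\eta)u_n-\eta u_{n-1}-\gamma\|u_n\|N(w_n)\qquad(w_n\ne0).
\]
The law of $N(w)$ is described in Lemma~\ref{lem:Gradient} below. All estimates that follow are uniform over $v$ of sufficiently large norm.

\emph{The first step.} For each $\epsilon>0$ there is $\delta>0$ with $\PP_v(\|u_1\|<\delta)\le\epsilon$. To see this, fix a small $\delta_0$. If $\|u_0\|\ge\delta_0$, use Lemma~\ref{lem:Gradient}(a). Otherwise $\eta>0$ and $\|u_{-1}\|\ge1/2$, while $\E_v\|u_1+\eta u_{-1}\|\le C(\delta_0+1/\|v\|)$. Then $\|u_1\|\ge\eta/4$ with probability at least $1-\epsilon$, provided $\delta_0$ was small enough.

\emph{Upper bound.} On $\{\|u_1\|\ge\delta\}$, Lemma~\ref{lem:Gradient}(a) bounds the conditional probability of $\{u_2\in E\}$ by $C|E|+\epsilon$. In particular, for some $\delta'>0$, the event $\{\|u_2\|<\delta'\}$ has conditional probability at most $2\epsilon$. Off that event, a bound of the same form holds for $u_3$. Integrating over sections and relabelling $\epsilon$, we find that for every $\epsilon>0$ there is $C$ with
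\begin{equation}\label{eq:Above}
\PP_v(W_3/\|v\|\in E)\le C|E|+\epsilon\qquad\text{for all Borel }E .
\end{equation}

\emph{Lower bound.} By Lemma~\ref{lem:Gradient}(b), the conditional law of $u_{n+1}$ dominates a positive multiple of Lebesgue measure, uniformly on compact subsets of the open set of triples defined by
\begin{equation}\label{eq:Admissible}
u_n^\top(u_{n+1}+\eta u_{n-1})<(1+\eta)\|u_n\|^2 .
\end{equation}
Suppose that $\eta>0$. Given $(u_1,u_0)$ and $(u_6,u_5)$ with $u_1,u_5\ne0$, set $u_2=-\Lambda u_1$ and $u_4=-\Lambda u_5$. Since $d\ge2$, there is $u_3\ne0$ with $u_3^\top u_2=0$ and $u_3^\top u_4\le0$. For $n=2,3,4$, the left side of \eqref{eq:Admissible} is non-positive and the right side is positive. For $n=1,5$, the inequality holds once $\Lambda$ is large. If $\eta=0$, use the same path but stop at $u_5$.

These strict inequalities persist under small changes of the whole path. Moreover, with probability at least $1/2$, $(u_1,u_0)$ lies in a fixed compact set on which $u_1\ne0$. Integrate over small balls around $u_2,u_3,u_4$, and use compactness. For every compact set $\mathcal C$ of states whose $\R^d$-components are all non-zero, we obtain
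\begin{equation}\label{eq:Below}
\PP_v(W_m/\|v\|\in E)\ge c|E|\qquad\text{for all Borel }E\subset\mathcal C,
\end{equation}
where $m=6$ if $\eta>0$, and $m=5$ if $\eta=0$.

Taking $\mathcal C$ of positive measure outside the ball of radius $2$ shows that $\alpha_*<\infty$. For $w\in\mathcal A_\epsilon(v)$ and $E\subset\mathcal A_\epsilon(v)$, \eqref{eq:Above} gives $\PP_w(W_3\in E)\le C'\,|E/\|v\||+\epsilon/2$. Choose $\mathcal C$ to cover the ball of radius $1/\epsilon$, except for a set of measure $\epsilon/(2C')$. Then \eqref{eq:Below} yields \eqref{eq:Annulus} with $n_0=3$.

\emph{Stability.} First set the label noise to zero. By \eqref{eq:Sector}, $\E\,w^\top\mathsf g(w)\ge c\|w\|^2$ and $\E\|\mathsf g(w)\|^2\le C\|w\|^2$. Put $p_n=w_n-w_{n-1}$ and $\bar w_n=w_n+\eta p_n/(1-\eta)$, with $w_{-1}=w_0$ if $\eta=0$. Then
\[
p_{n+1}=\eta p_n-\gamma\mathsf g(w_n),\qquad \bar w_{n+1}=\bar w_n-\gamma\mathsf g(w_n)/(1-\eta).
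\]
The one-step drift of $\|\bar w_n\|^2+\|p_n\|^2$ is therefore at most
\[
-(c\gamma-C\gamma^2)\|w_n\|^2+C\gamma\|w_n\|\|p_n\|-(1-\eta^2)\|p_n\|^2 .
\]
This form is negative definite for small $\gamma$, so $\E_v\|W_n\|^2\le C\kappa^n\|v\|^2$ for some $\kappa<1$. Restoring the label noise changes $W_n$ by an amount bounded in $L^2$, uniformly in $v$. Hence $\beta_*\ge2$.

\emph{Stationary laws.} If $0<b<\beta_*$, then $\sup_n\E_vZ_n^b<\infty$, as in the proof of Theorem~\ref{thm:Bounds}(2). The chain is Feller and finite-dimensional, so its time-averaged laws have a limit point, which is stationary. By \eqref{eq:Sector}, $\PP(e\ne0)>0$, and the positivity of the density of $x$, the variable $\mathsf g(w)$ is unbounded for every $w$. So every stationary law has unbounded support.
\end{proof}

\begin{lemma}\label{lem:Gradient}
In the setting of Proposition~\ref{prop:Momentum} with $w^*=0$, the following hold.
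\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $\epsilon>0$ there is $C$ such that $\PP(N(w)\in E)\le C|E|+\epsilon$ for all Borel $E$ and all large $\|w\|$.
\item For each compact $\mathcal C\subset\{(\omega,u):\|\omega\|=1,\ \omega^\top u>0\}$ there is $c$ such that $\PP(N(w)\in E)\ge c|E|$ for all large $\|w\|$ and all Borel $E$ with $\{w/\|w\|\}\times E\subset\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $B=1$. Write $\omega=w/\|w\|$ and $x=a\omega+x_\perp$ with $x_\perp\perp\omega$. Put $\zeta=\|w\|a-e$ and $\psi(a)=\phi'(\zeta)/\|w\|$. Then
\[
N(w)=a\psi(a)\,\omega+\psi(a)\,x_\perp .
\]
Fix $\delta>0$, and condition on a value of $e$ with $|e|\le1/\delta$. Uniformly in such $e$ and in $\delta\le|a|\le1/\delta$, as $\|w\|\to\infty$,
\[
\frac{\psi(a)}a=\frac{\phi'(\zeta)}\zeta+o(1),\qquad \frac{(a\psi(a))'}{a}=\frac{\phi'(\zeta)}\zeta+\phi''(\zeta)+o(1).
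\]
Both quantities eventually lie in $[m_1/4,3m_2]$. On each of the two slabs $\delta\le\pm a\le1/\delta$, the map $x\mapsto N(w)$ is thus injective and $C^1$. Its Jacobian $(a\psi)'\psi^{d-1}$ is bounded above and away from zero in absolute value. The density of $x$ is bounded above and away from zero on every ball.

For (a), discard the event that $|e|>1/\delta$, $|a|<\delta$ or $\|x\|>1/\delta$. Its probability tends to zero with $\delta$, uniformly in $\omega$. On the complement, change variables. For (b), the image of the positive slab contains every $u$ with $3m_2\delta^2\le\omega^\top u\le m_1/(4\delta^2)$, and bounded sets have uniformly bounded preimages in that slab. Take $\delta$ small and change variables again.

For $B>1$, $N(w)$ is the average of $B$ independent copies of the vector just considered. Part (a) follows by conditioning on all but one copy. For (b), apply the case $B=1$ to a compact neighbourhood of $\mathcal C$. In the convolution integral for the average at $u$, restrict the first $B-1$ copies to a small ball around $u$. The last copy is then also close to $u$, which gives a uniform positive lower bound.
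\end{proof}

\end{document}
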